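\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hel}{\mathrm{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\underline{p}}

\title{Minimax Inference for Sharp Bounds on Wage Inequality\\ with Many Ordered Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

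\begin{abstract}
We determine how accurately the sharp identified set for a wage distribution can be learned when wages are missing or bracketed and increase stochastically in some of the controls. The set is described by moment inequalities indexed by paths through the ordered cells. It can be nearly a point when the usual monotone-instrument bounds are wide. For every finite partial order, with or without positive selection, the minimax Hausdorff error is of order $\min\{1,\sqrt{H/n}\}$, where $n$ is the number of observations per cell and $H$ is the logarithm of the number of chains of cells. The constants do not depend on the order. A confidence region with uniform finite-sample coverage of the whole set attains this rate, and a multiscale construction shows that no bias correction improves on it. With $d$ continuous controls of smoothness $\beta$, at least one of them ordered, the exact rate for the sharp bounds on the population wage distribution is $N^{-\beta/(2\beta+d+1)}$. These bounds are therefore not root-$N$ estimable even when the first stage meets the product-rate condition of debiased machine learning.
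\end{abstract}

\section{Introduction}

Wages are recorded only for people who work, so the population wage distribution and the inequality measures computed from it are in general only partially identified (Manski, 1994). Blundell, Gosling, Ichimura and Meghir (2007), henceforth BGIM, narrow the worst-case bounds with two kinds of restriction. Positive selection compares workers with nonworkers who share their characteristics. Monotonicity, a distributional form of the monotone instrument of Manski and Pepper (2000), compares people whose characteristics differ. Korobka and Semenova (2026) show that positive selection can be combined with many controls without affecting first-order inference on the identified set. They do not use monotonicity, their coverage is pointwise in the data-generating process, and their number of inequalities is fixed. Two questions remain. What do the restrictions reveal together, and how much data does it take to learn this as the conditioning set grows?

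This paper answers both questions. Let the controls divide the population into finitely many cells, partially ordered by the comparisons that the researcher is willing to make. A \emph{chain} is a set of mutually comparable cells. Our main result is that, with $n$ observations per cell, the minimax Hausdorff error for the sharp identified set of the conditional wage distributions lies between two constant multiples of
\[
\min\left\{1,\ \sqrt{\frac{\log(\text{number of chains})}{n}}\right\}.
\]
The same constants serve every $n$ and every partial order. For example, with a scalar instrument taking $K$ values and $N=nK$ observations, the rate is $\min\{1,K/\sqrt N\}$, and uniformly consistent estimation is possible if and only if $K=o(\sqrt N)$.

The main technical contribution is the lower bound. There are two reasons to expect a faster rate. The sharp bounds are non-smooth functionals, and bias correction often improves on the plug-in estimator of such functionals by a logarithmic factor (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Moreover, each bound is a maximum over paths, and a path planted in planar noise is detectable at a vanishing signal-to-noise ratio (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). We show that no improvement is available. We first split an arbitrary partial order into layers, each of which conceals a random path, while retaining a fixed share of the logarithm of the number of chains. We then arrange copies of these paths recursively, so that they join up under one hypothesis and fail to join up under the other. The two hypotheses become harder to distinguish at each step of the recursion.

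A second contribution is the identified set itself, together with a confidence region that attains the rate. Korobka and Semenova (2026) use an increment restriction: the latent distribution function must rise at least as fast as the observed wage mass accumulates. In their model this tightens the bounds on the interquantile range but not the pointwise bounds. Under monotonicity, increments from different cells can be added along a path, and the pointwise bounds change as well. The distance to the identified set is at most the largest violation of a path inequality, plus a term for positive selection. The minorant condition of Chernozhukov, Hong and Tamer (2007) therefore holds with a known constant, which makes the rate uniform.

The paper belongs to the literature on sharp bounds under selection. The distinction between pointwise and functional sharpness goes back to Crowder (1991), and BGIM and Stoye (2010) develop its consequences for measures of spread. Mourifi\'e, Henry and M\'eango (2020) study stochastically monotone instruments in the Roy model, and Kitagawa (2021) obtains sharp sets under instrument independence. Solving difference constraints by longest paths is classical, and our bounds are last-passage values; see Alberts and Cator (2019) for last passage on partial orders. General methods for intersection bounds and many inequalities are due to Chernozhukov, Lee and Rosen (2013) and Chernozhukov, Chetverikov and Kato (2019). Their results do not give a lower bound for a specified system of heavily overlapping moments such as ours. We are not aware of an earlier minimax rate for the present problem, even with a scalar instrument.

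The proof borrows three ideas. Matching moments of two priors is from Lepski, Nemirovski and Spokoiny (1999). Concealing a path by controlling its intersection with an independent copy is from Benjamini, Pemantle and Peres (1998) and Arias-Castro et al.\ (2008). Our extremal choice of layers was suggested by the extraction of spread families in Alweiss et al.\ (2021).

\paragraph{Structure of the paper.} Section~\ref{sec:setup} defines the models, the path inequalities and the procedure. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:results} states the results. Appendix~\ref{app:theory} states the general result behind the lower bounds, and Appendix~\ref{app:proofs} contains all proofs.

\section{Setup}\label{sec:setup}

\subsection{Framework}

The controls $Z$ take values in a finite non-empty set $\cZ$ of \emph{cells} with a partial order $\le$. If no monotonicity is assumed in some control, cells that differ in that control are incomparable. Let $\kappa_k$ be the number of chains with $k$ elements, with $\kappa_0=1$, and put
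\[
H=H(\cZ):=\log\sum_{k\ge0}\kappa_k .
\]
The wage $W$ is scaled to lie in $[0,1]$. We observe an interval $[Y_L,Y_U]\subseteq[0,1]$ that contains it. In the \emph{selection design} there is an employment indicator $D$, and the interval is $\{W\}$ if $D=1$ and $[0,1]$ if $D=0$. In that design we write $p_z:=\Pr(D=1\mid Z=z)$, and $F^1(\cdot,z)$ and $F^0(\cdot,z)$ for the wage distributions of workers and nonworkers in cell $z$.

The parameter is $F_0(w,z):=\Pr(W\le w\mid Z=z)$, $w\in\mathbb R$. The parameter space $\Theta$ consists of all $F$ such that each $F(\cdot,z)$ is the distribution function of a law on $[0,1]$ and
\begin{equation}\label{eq:mono}
F(w,z)\ge F(w,z')\qquad\text{whenever } z\le z'.
\end{equation}
\emph{Model M} assumes only $F_0\in\Theta$. \emph{Model S} adds the selection design, positive selection and overlap:
\begin{equation}\label{eq:ps}
F^1\le F^0,\qquad p_z\ge\up\quad\text{for all }z,
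\end{equation}
where $\up\in(0,1)$ is fixed. Set $A:=F^1$ in Model S and $A:=0$ in Model M. The identified set $\Theta_I=\Theta_I(P)$ consists of the values of $F_0$ that are compatible with the model and with the law $P$ of the observables. We use the supremum distance on $\Theta$ and write $d_H$ for the associated Hausdorff distance. Random suprema are taken to be measurable.

The observable quantities that matter are
\[
m_z(v,w):=\Pr(v<Y_L,\ Y_U\le w\mid Z=z),\qquad v\le w.
\]

\begin{definition}[Paths]
A \emph{path} $\gamma$ of length $k\ge1$ consists of cells $z_1>\dots>z_k$ and thresholds $w_0\le\dots\le w_k$. It starts at $(w_0,z_1)$, ends at $(w_k,z_k)$, and has mass $m(\gamma):=\sum_{i=1}^k m_{z_i}(w_{i-1},w_i)$.
\end{definition}

The increment restriction is $F_0(w,z)-F_0(v,z)\ge m_z(v,w)$. By \eqref{eq:mono}, $F_0$ cannot fall when a path steps to a lower cell. Summing along the path shows that $F=F_0$ satisfies
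\begin{equation}\label{eq:path}
m(\gamma)-F(w_k,z_k)+F(w_0,z_1)\le0 .
\end{equation}
In Model S it also satisfies
\begin{equation}\label{eq:sel}
\{1-F(w,z)\}\,m_z(-1,w)-F(w,z)\,m_z(w,1)\le0,\qquad 0\le w<1,
\end{equation}
because the left side equals $p_z\{F^1(w,z)-F(w,z)\}$.

Let $v_k(F)$ be the supremum of the positive part of the left side of \eqref{eq:path} over paths of length $k$. Let $v_0(F)$ be the corresponding supremum for \eqref{eq:sel}. Throughout, $k\ge1$ ranges over lengths with $\kappa_k>0$. In Model M, $v_0:=0$ and terms containing $\up$ are omitted.

Write $(w,z)\preceq(w',z')$ if $w\le w'$ and $z\ge z'$. For $u\preceq u'$ define the \emph{last-passage value}
\[
G(u,u'):=\sup\{m(\gamma):\ u\preceq\text{start of }\gamma,\ \ \text{end of }\gamma\preceq u'\}.
\]
For $u=(w,z)$ put
\begin{equation}\label{eq:LU}
L(u):=\sup_{u'\preceq u}\{A(u')+G(u',u)\}\quad(w<1),\qquad
U(u):=1-\sup_{u'\succeq u}G(u,u')\quad(w\ge0),
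\end{equation}
with $L:=1$ for $w\ge1$ and $U:=0$ for $w<0$.

\begin{definition}[Minimax radius]\label{def:radius}
Fix $\tau\in(0,1/3]$ and a map $\Psi$ from $\Theta$ to a metric space. With $n$ independent observations per cell, $R_n(\Psi)$ is the infimum of those $r$ for which some set estimator $\widehat S$ satisfies
\[
\Pr\big\{d_H\big(\widehat S,\Psi(\Theta_I(P))\big)\le r\big\}\ge1-\tau\qquad\text{for every $P$ in the model.}
\]
We write $R_n$ when $\Psi$ is the identity.
\end{definition}

\subsection{Proposed procedure}

The confidence region is a contour set in the sense of Chernozhukov, Hong and Tamer (2007), with a separate level for each path length. Short paths are then not charged for the multiplicity of long ones.

\begin{algorithm}[Confidence region]\label{alg}
Inputs: the partial order, a lower bound $n\ge1$ on the cell sizes, and a confidence level $1-\tau$.
\begin{enumerate}
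\item \emph{Sample moments.} Replace each $m_z(v,w)$ by its sample frequency in cell $z$. Let $\widehat v_k(F)$ and $\widehat v_0(F)$ be the resulting violations.
\item \emph{Levels.} Put $x_k:=\log(64^k\kappa_k/\tau)$ and $c_k:=\sqrt{18x_k/n}+2x_k/n$.
\item \emph{Region.} Report $\widehat\Theta:=\{F\in\Theta:\ \widehat v_0(F)\le c_1\text{ and }\widehat v_k(F)\le c_k\text{ for all }k\ge1\}$.
\end{enumerate}
\end{algorithm}

Paths need not be enumerated. A sample mass depends only on the positions of the thresholds among the observed endpoints. The largest mass for a given start, end and length is therefore obtained by dynamic programming, as are the counts $\kappa_k$.

\section{Examples}\label{sec:examples}

\subsection{Wage distribution under selection}

Under monotonicity, the BGIM bounds on $F_0(w,z)$ for $0\le w<1$ are
\begin{equation}\label{eq:bgim}
\max_{z'\ge z}\,\max\{A(w,z'),m_{z'}(-1,w)\}\ \le\ F_0(w,z)\ \le\ 1-\max_{z'\le z}m_{z'}(w,1).
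\end{equation}
They follow from \eqref{eq:mono}, \eqref{eq:sel} and paths of length one. Longer paths already matter with two cells $2>1$, where
\[
U(w,2)=1-\sup_{w\le t\le1}\{m_2(w,t)+m_1(t,1)\}.
\]
The upper bound in \eqref{eq:bgim} uses only $t=w$ and $t=1$. With more cells, longer paths can remove almost all of the ambiguity.

\begin{proposition}[Gain from longer paths]\label{prop:gap}
For every $p\in[\up,1)$ and integer $k\ge4$ there is a law in Model S, with a uniformly distributed scalar instrument, for which the following holds at every $w\in[1/k,1-1/k]$. The average width of \eqref{eq:bgim} over cells is at least $(1-p)(1-w)-2/k$, whereas the average of $U-L$ is at most $3/k$.
\end{proposition}

\subsection{Interquantile range with several controls}\label{sec:grid}

Let $\cZ=\mathcal X\times\{1,\dots,K\}^d$ with $K\ge2$ and $d\ge1$. The $d$ coordinates are ordered componentwise, and $\mathcal X$ is a finite set of values of unordered controls. The grid has at least $(d!)^{K-1}$ and at most $d^{d(K-1)}$ maximal chains, each with $d(K-1)+1$ elements. Hence, with universal constants,
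\begin{equation}\label{eq:Hgrid}
H\asymp\log|\mathcal X|+dK\log(2d).
\end{equation}
The number of values of an unordered control enters through its logarithm, while that of an ordered control enters linearly.

When the cells have equal population shares, the population wage distribution and its interquantile range are
\[
\bar F(w):=|\cZ|^{-1}\sum_zF(w,z),\qquad
\mathrm{IQR}(F):=\bar F^{-1}(\alpha_2)-\bar F^{-1}(\alpha_1),
\]
where $0<\alpha_1<\alpha_2<1$ and $\bar F^{-1}(\alpha):=\inf\{w:\bar F(w)\ge\alpha\}$. These are the two targets in the selection example of Korobka and Semenova (2026).

\subsection{Interval-censored wages}

Take two cells $2>1$. In cell 2 the bracket is $[0.4,0.6]$ or $[0,1]$, and in cell 1 it is $[0,0.6]$ or $[0.7,1]$, each with probability one half. Model M holds, for instance with half of each cell earning $0.5$ and half earning $0.8$. The bounds \eqref{eq:bgim} give $F_0(0.3,2)\in[0,1/2]$. But $m_2(0.3,0.6)+m_1(0.6,1)=1$, so $F_0(0.3,2)=0$. Half of the lower cell earns more than $0.6$, so at least half of the upper cell does, and this accounts for everyone in the upper cell whose bracket is uninformative.

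\section{Formal results}\label{sec:results}

\subsection{The identified set}

\begin{theorem}[Sharpness and error bound]\label{thm:id}
In either model the following hold.
\begin{enumerate}
\item[(1)] $\Theta_I=\{F\in\Theta: v_0(F)=0\text{ and }v_k(F)=0\text{ for all }k\ge1\}$. It is non-empty if and only if $A(u)+G(u,u')\le1$ for all $u\preceq u'$.
\item[(2)] If $\Theta_I$ is non-empty, then $L$ and $U$ are its smallest and largest elements.
\item[(3)] If $\Theta_I$ is non-empty, then $d(F,\Theta_I)\le\max_{k\ge1}v_k(F)+v_0(F)/\up$ for every $F\in\Theta$.
\end{enumerate}
\end{theorem}

Part (3) plays the role of Hoffman's bound in Korobka and Semenova (2026). Its constants do not depend on $P$ or on the number of cells, and $\Theta_I$ may have empty interior.

\subsection{Inference for an arbitrary partial order}

The next assumption covers stratified samples, and random samples conditionally on the controls.

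\begin{assumption}[Sampling]\label{ass:samp}
Cell $z$ supplies $n_z\ge n$ i.i.d.\ observations, and the cells are independent.
\end{assumption}

\begin{theorem}[Uniform coverage and rate]\label{thm:cov}
Suppose Assumption~\ref{ass:samp} holds. For every $P$ in either model, with probability at least $1-\tau$, the region of Algorithm~\ref{alg} has all of the following properties.
\begin{enumerate}
\item[(1)] $\Theta_I\subseteq\widehat\Theta$.
\item[(2)] Every $F\in\widehat\Theta$ satisfies $v_0(F)\le2c_1$ and $v_k(F)\le2c_k$ for all $k\ge1$.
\item[(3)] $d_H(\widehat\Theta,\Theta_I)\le2(1+1/\up)\big(\sqrt{18x/n}+2x/n\big)$, where $x:=7H+\log(1/\tau)$.
\end{enumerate}
\end{theorem}

By part (2), the region lies within the BGIM bounds widened by a term of order $\sqrt{\log(2|\cZ|)/n}$, even when $H/n$ is large. The main result is that the rate in part (3) cannot be improved for any partial order.

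\begin{theorem}[Minimax rate]\label{thm:main}
There are constants $0<c<C<\infty$, depending only on $\tau$ and $\up$, such that in either model, for every finite partially ordered set $\cZ$ and every $n\ge1$,
\[
c\,\min\Big\{1,\sqrt{H(\cZ)/n}\Big\}\ \le\ R_n\ \le\ C\,\min\Big\{1,\sqrt{H(\cZ)/n}\Big\}.
\]
The lower bound holds already in the selection design with $W$ uniform and independent of $Z$, and with a known employment rate common to all cells.
\end{theorem}

Along any sequence of partial orders, the sharp set can thus be estimated uniformly consistently if and only if the number of chains is $e^{o(n)}$. No other feature of the order affects the rate.

\subsection{Population distribution and interquantile range}

One might hope that averaging over many unordered cells, combined with a bias correction, restores the parametric rate for population targets. It does not improve the rate at all when the number of such cells is polynomial in $K$.

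\begin{assumption}[Discrete controls]\label{ass:grid}
The cells are those of Section~\ref{sec:grid}, with $|\mathcal X|\le K^q$ for a fixed $q>0$. The model is M or S, restricted to selection designs with $m_z(v,w)\ge(w-v)/4$ for all $z$ and $0\le v\le w\le1$.
\end{assumption}

\begin{corollary}[Wage inequality with discrete controls]\label{cor:grid}
Suppose Assumption~\ref{ass:grid} holds, and let $N=n|\cZ|$. For both $\Psi(F)=\bar F$ and $\Psi(F)=\mathrm{IQR}(F)$,
\[
R_n(\Psi)\asymp\min\Big\{1,\sqrt{|\mathcal X|K^{d+1}/N}\Big\},
\]
with constants depending only on $(d,q,\alpha_1,\alpha_2,\up,\tau)$. The confidence set $\Psi(\widehat\Theta)$ attains this rate.
\end{corollary}

\subsection{Continuous controls}

\begin{assumption}[Smooth design]\label{ass:cont}
The data are $N$ i.i.d.\ draws from Model S with $Z$ uniform on $[0,1]^d$. For some $1\le d_1\le d$, $z\le z'$ means that $z_j\le z_j'$ for $j\le d_1$ and $z_j=z_j'$ for $j>d_1$. Moreover, $\Pr(W\in dw,D=1\mid Z=z)=f(w,z)\,dw$, where every $f(w,\cdot)$ has $\beta$-H\"older norm at most $2$, for a given $\beta>0$.
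\end{assumption}

The formulas \eqref{eq:LU} still give the sharp bounds. Indeed, the proof of Theorem~\ref{thm:id} uses finiteness of $\cZ$ only to establish right-continuity, which now follows from boundedness of $f$. The sharp bounds on the population distribution are $\bar L(w):=\E L(w,Z)$ and $\bar U(w):=\E U(w,Z)$.

\begin{corollary}[Wage distribution with continuous controls]\label{cor:cont}
Under Assumption~\ref{ass:cont}, the smallest supremum-norm error for $(\bar L,\bar U)$ that an estimator can guarantee with probability $1-\tau$ is of exact order $N^{-\beta/(2\beta+d+1)}$. The constants depend only on $(d,\beta,\up,\tau)$.
\end{corollary}

In this design the employment propensity and the workers' wage distribution can be estimated in $L^2$ at rate $N^{-\beta/(2\beta+d)}$. For $\beta>d/2$ this meets the product-rate condition of Korobka and Semenova (2026), and their bounds, which ignore monotonicity, are root-$N$ estimable. The sharp bounds are not, for any $\beta$. They converge at the rate of a nonparametric regression on $d+1$ variables, which is slower than the first stage itself.

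\section{Conclusion}

Monotonicity allows the increment restrictions of different cells to be added along paths. This can tighten bounds on the wage distribution substantially. The statistical price of the sharp set is determined, up to constants, by the number of chains in the ordering of the cells, and a confidence region with finite-sample coverage pays no more than that price.

The analysis has limits. The constants are not optimized, and the levels in Algorithm~\ref{alg} are conservative. The lower bounds are worst-case statements for balanced designs, and faster rates are possible when few paths are nearly optimal. The upper bounds use cell frequencies or local polynomials and do not cover an arbitrary machine-learning first stage. Data-driven levels and exact rates for strongly unbalanced cells remain open.

\appendix

\section{General theory of hidden paths}\label{app:theory}

All three lower bounds follow from one statement about Poisson processes. Let $\cZ$ be a finite non-empty partially ordered set and let $B>0$. We call $[0,B)$ the time axis. A \emph{marking} $\cM\subseteq\cZ\times[0,B)$ is a finite union of sets $\{z\}\times[s,t)$. A \emph{track} is a non-increasing right-continuous step function $\xi$ from an interval to $\cZ$. With $|\cdot|$ denoting total length, put
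\[
\Gamma(\cM):=\sup_{\xi}\big|\{t\in[0,B):(\xi(t),t)\in\cM\}\big| .
\]
This is the longest time that one track can spend in the marking.

Let $(\mathcal Y,\mu)$ be a finite measure space, let $\varphi:\mathcal Y\to[-1/2,1/2]$, and put $\lambda:=\int\varphi^2d\mu$. Let $Q_\cM$ be the law of the Poisson process on $\cZ\times[0,B)\times\mathcal Y$ with intensity $\{1+\one_\cM(z,t)\varphi(y)\}\,dt\,\mu(dy)$. Its restrictions to disjoint regions are independent, and the Poisson likelihood formula gives
\begin{equation}\label{eq:cross}
\int\frac{dQ_\cM}{dQ_\varnothing}\frac{dQ_{\cM'}}{dQ_\varnothing}\,dQ_\varnothing=\exp\big(\lambda|\cM\cap\cM'|\big).
\end{equation}
For a prior $\Pi$ on markings, write $Q_\Pi:=\int Q_\cM\,d\Pi$. The squared Hellinger distance $\hel^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex, subadditive over products, and at most the $\chi^2$ divergence. Total variation distance is at most $\hel$.

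\begin{theorem}[Hidden paths]\label{thm:hidden}
For every $\zeta\in(0,1)$ and $q>0$ there is $\lambda_0>0$ with the following property. For every $\cZ$ there are $B\ge\max\{1,H(\cZ)\}$ and finitely supported priors $\Pi_1,\Pi_0$ on markings such that
\begin{enumerate}
\item[(a)] $\Gamma(\cM)\ge B/16$ on the support of $\Pi_1$;
\item[(b)] $\Gamma(\cM)\le\zeta B$ on the support of $\Pi_0$;
\item[(c)] $\hel^2(Q_{\Pi_1},Q_{\Pi_0})\le\zeta B^{-q}$ whenever $\lambda\le\lambda_0$.
\end{enumerate}
\end{theorem}

The polynomial decay in (c) is what prevents averaging over unordered cells from helping.

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary statements}

The first lemma controls the sampling error along all paths. It allows a weight $\phi$, a function of the observation with $|\phi|\le1$. Write $m_z^\phi(v,w):=\E[\phi\,\one\{v<Y_L,Y_U\le w\}\mid Z=z]$, and $\widehat m_z^\phi$ for the cell average.

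\begin{lemma}[Concentration along paths]\label{lem:dev}
Suppose Assumption~\ref{ass:samp} holds and $F_0\in\Theta$. With probability at least $1-\tau$, for every $k$ and every path of length $k$,
\[
\sum_{i=1}^k\ \sup_{w_{i-1}\le v\le w\le w_i}\big|\widehat m^\phi_{z_i}(v,w)-m^\phi_{z_i}(v,w)\big|\le c_k .
\]
\end{lemma}

The second lemma is the only place where the structure of the partial order enters the lower bound.

\begin{lemma}[Layers]\label{lem:layers}
There are universal constants $\lambda_1,C_1>0$ such that every $\cZ$ contains non-empty sets $R_1,\dots,R_k$ with the following properties. Every element of $R_i$ is strictly above every element of $R_{i+1}$. There are numbers $\ell_i\ge1$ with $\sum_i\ell_i\ge H(\cZ)/2$, and finitely supported random tracks $\xi_i:[0,1)\to R_i$, such that for an independent copy $\xi_i'$,
\begin{equation}\label{eq:layer}
\E\exp\big(\lambda\ell_i\,|\{t:\xi_i(t)=\xi_i'(t)\}|\big)\le1+C_1\lambda\,e^{-\sqrt{\ell_i}/12},\qquad0\le\lambda\le\lambda_1 .
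\end{equation}
\end{lemma}

The third lemma drives the recursion.

\begin{lemma}[Contraction]\label{lem:contract}
Let $P_i^{+},P_i^{-}$, $i\le m$, be laws with $\hel^2(P_i^+,P_i^-)\le\eta$. Let $\mu_1$ and $\mu_0$ be the mixtures of $\bigotimes_iP_i^{\sigma_i}$ under two distributions of $\sigma\in\{-1,1\}^m$ that have the same one-dimensional marginals. Then $\hel^2(\mu_1,\mu_0)\le6m^{5/2}\eta^{3/2}$.
\end{lemma}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We use two standard inequalities (van der Vaart and Wellner, 1996, Lemma~2.3.1 and Proposition~A.1.2). Symmetrization bounds $\E\Phi(\|\sum_j(X_j-\E X_j)\|)$ by $\E\Phi(2\|\sum_j\varepsilon_jX_j\|)$, for independent $X_j$, convex non-decreasing $\Phi$ and independent random signs $\varepsilon_j$. L\'evy's inequality states that $\Pr(\max_{j\le r}\|S_j\|>x)\le2\Pr(\|S_r\|>x)$ for partial sums of independent symmetric processes.

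\medskip\noindent\emph{Step 1: types.}
Fix a chain $z_1>\dots>z_k$. Give a path on this chain the type $(t_1,\dots,t_k)$, where $t_i:=\lfloor kF_0(w_i,z_i)\rfloor$, and put $t_0:=0$. By \eqref{eq:mono} the type is non-decreasing, so there are at most $\binom{2k}{k}\le4^k$ types. Also $F_0(w_{i-1},z_i)\ge t_{i-1}/k$.

Fix a type. Let $\mathcal W_i$ be the union of all intervals $(v,w]$ with $F_0(v,z_i)\ge t_{i-1}/k$ and $F_0(w,z_i)\le(t_i+1)/k$. It contains $(w_{i-1},w_i]$ for every path of this type. It is an increasing union of such intervals, so
\[
\Pr([Y_L,Y_U]\subseteq\mathcal W_i\mid Z=z_i)\le\Pr(W\in\mathcal W_i\mid Z=z_i)\le\pi_i:=(t_i-t_{i-1}+1)/k,
\]
and $\sum_i\pi_i\le2$. Let $V_i$ be the supremum of $|\widehat m^\phi_{z_i}(v,w)-m^\phi_{z_i}(v,w)|$ over $(v,w]\subseteq\mathcal W_i$. The $V_i$ are independent.

\medskip\noindent\emph{Step 2: one cell.}
Condition on the data of cell $z=z_i$, and let $\mathcal J$ index the observations whose intervals lie in $\mathcal W_i$. Put
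\[
V^\circ:=\sup_{v,w}\Big|\sum_{j\in\mathcal J}\varepsilon_j\phi_j\one\{v<Y_{L,j}\}\one\{Y_{U,j}\le w\}\Big|.
\]
Apply L\'evy's inequality after sorting by $Y_L$, and again after sorting by $Y_U$. This gives $\Pr(V^\circ>x)\le4\Pr(|\sum_{\mathcal J}\varepsilon_j\phi_j|>x)$, hence $\E e^{2sV^\circ}\le8(\cosh2s)^{|\mathcal J|}$ for $s\ge0$.

Let $0\le t\le1/2$ and $s:=tn/n_z\le t$. Symmetrize, average over the binomial variable $|\mathcal J|$, and use $\cosh2s-1\le9s^2/4$:
\[
\E e^{tnV_i}\le8\exp\{n_z\pi_i(\cosh2s-1)\}\le8\exp(9n\pi_it^2/4).
\]

\medskip\noindent\emph{Step 3: union bound.}
It follows that $\Pr(\sum_iV_i>c_k)\le8^k\exp(9nt^2/2-tnc_k)$. At $t=\min\{\sqrt{2x_k/(9n)},1/2\}$ the exponent is at most $-x_k$. Summing over types, chains and lengths gives at most $\sum_k32^k\kappa_ke^{-x_k}\le\sum_k2^{-k}\tau\le\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Adjoin to $\cZ$ a new greatest element $\top$ and a new least element $\bot$. For $x>y$, let $\cN(x,y)$ be the number of chains strictly between $x$ and $y$, including the empty one. Put $H(x,y):=\log\cN(x,y)$ and $\ell(x,y):=1+H(x,y)$.

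\medskip\noindent\emph{Step 1: choice of the layers.}
Among all sequences $\top=b_0>\dots>b_k=\bot$, of any length, choose one that maximizes
\begin{equation}\label{eq:potential}
\sum_{i=1}^k\Big\{H(b_{i-1},b_i)+2\sqrt{\ell(b_{i-1},b_i)}\Big\}.
\end{equation}
Put $\ell_i:=\ell(b_{i-1},b_i)$ and $R_i:=\{z\in\cZ:b_{i-1}>z\ge b_i\}$. The $i$th summand is at most $2\ell_i$, and the sequence $\top>\bot$ has value at least $H(\cZ)+2$. Hence $\sum_i\ell_i\ge H(\cZ)/2+1$. Only $R_k$ can be empty. In that case $\ell_k=1$, and we discard it.

Fix $i$ and write $x=b_{i-1}$, $y=b_i$, $h=H(x,y)$ and $\ell=1+h$. If $h<8$, a constant track satisfies \eqref{eq:layer} for suitable $C_1$. Assume from now on that $h\ge8$, and let $\cC$ be uniformly distributed over the chains strictly between $x$ and $y$.

\medskip\noindent\emph{Step 2: $\cC$ rarely contains a given set.}
Let $S=\{z_1>\dots>z_r\}$ lie strictly between $z_0:=x$ and $z_{r+1}:=y$. Put $l_j:=\ell(z_j,z_{j+1})$ for $0\le j\le r$, and let $j^*$ be the first index maximizing $l_j$. Exactly $\prod_j\cN(z_j,z_{j+1})$ chains contain $S$, so
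\[
\Delta:=-\log\Pr(S\subseteq\cC)=h-\sum_jH(z_j,z_{j+1})\ge0 .
\]
Inserting $S$ into the maximizing sequence cannot increase \eqref{eq:potential}. Therefore $2\sum_j\sqrt{l_j}\le\Delta+2\sqrt\ell$. On the other hand $\ell\le\Delta+\sum_jl_j$, so concavity of the square root gives
\[
2\sqrt\ell\le2\sqrt{l_{j^*}}+\frac{\Delta+\sum_{j\ne j^*}l_j}{\sqrt{l_{j^*}}}\le2\sqrt{l_{j^*}}+\Delta+\sum_{j\ne j^*}\sqrt{l_j}.
\]
Combining the two inequalities,
\begin{equation}\label{eq:spread}
\Pr(S\subseteq\cC)\le\exp\Big(-\frac12\sum_{j\ne j^*}\sqrt{l_j}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: a clock.}
Put $\sigma(z):=h-H(z,y)$, so that $\sigma(x)=0$. List $\cC$ in decreasing order, starting from $x$. The list is a Markov chain. From $z'$ it moves to $z<z'$ with probability $\cN(z,y)/\cN(z',y)=e^{-(\sigma(z)-\sigma(z'))}$, and it stops with probability $e^{-(h-\sigma(z'))}$. For $z\in\cC$ with predecessor $z'$, put $I_z:=[\sigma(z'),\sigma(z))$.

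If $z'>z$, then $\cN(z',y)\ge2\cN(z,y)$. Thus $\sigma$ increases by at least $\log2$ at each step down any chain. Summing the one-step probabilities over the visited states therefore gives geometric series. For each fixed $z$ and $s\ge0$,
\begin{equation}\label{eq:clock}
\E\big[e^{|I_z|/2}\one\{z\in\cC\}\big]\le\sum_{j\ge1}2^{-j/2}<4,\qquad
\Pr(z\in\cC,\ |I_z|\ge s)\le2e^{-s}.
\end{equation}
In the same way, the probability of stopping at a state with $\sigma<h/2$ is at most $2e^{-h/2}\le1/2$. The first bound in \eqref{eq:clock} holds from any starting state above $z$, so the Markov property yields
\begin{equation}\label{eq:multi}
\E\Big[\one\{S\subseteq\cC\}\prod_{z\in S}e^{|I_z|/2}\Big]\le4^{|S|}.
\end{equation}

\medskip\noindent\emph{Step 4: an exponential moment of the overlap.}
Let $\cC'$ be an independent copy of $\cC$, with intervals $I'_z$, and put $O:=\sum_{z\in\cC\cap\cC'}|I_z'|$. Let $\delta:=\big(16\sum_{g\ge1}e^{-\sqrt{g/32}}\big)^{-1}$, which is less than $1/4$. Convexity gives $e^{\delta s}-1\le4\delta e^{s/4}$ for $s\ge0$. Expand $e^{\delta O}=\prod_{z\in\cC\cap\cC'}\{1+(e^{\delta|I_z'|}-1)\}$, and apply the Cauchy--Schwarz inequality and \eqref{eq:multi}:
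\[
\E[e^{\delta O}\mid\cC]\le\sum_{S\subseteq\cC}(8\delta)^{|S|}\,\Pr(S\subseteq\cC')^{1/2}.
\]
For $S\subseteq\cC$ as in Step 2, let $g_j-1$ be the number of elements of $\cC$ strictly between $z_j$ and $z_{j+1}$. Then $l_j\ge1+(g_j-1)\log2\ge g_j/2$. Since $\sum_jg_j=|\cC|+1$, the set $S$ is determined by $j^*$ and $(g_j)_{j\ne j^*}$. Hence \eqref{eq:spread} gives
\begin{equation}\label{eq:expmom}
\E[e^{\delta O}\mid\cC]\le\sum_{r\ge0}(r+1)\Big(8\delta\sum_{g\ge1}e^{-\sqrt{g/32}}\Big)^r=\sum_{r\ge0}(r+1)2^{-r}=4 .
\end{equation}

\medskip\noindent\emph{Step 5: overlap away from the ends is rare.}
Put $O^*:=\sum_{z\in\cC\cap\cC'}|I_z\cap I_z'\cap[h/4,h/2)|\le O$. Only elements with $\sigma(z)>h/4$ contribute. For such a $z$, we bound the probability that $z\in\cC'$ and that $I_z'$ meets $[h/4,h/2)$. There are three cases.
\begin{itemize}
\item If $\sigma(z)\ge3h/4$, the event forces $|I_z'|\ge h/4$, and \eqref{eq:clock} gives the bound $2e^{-h/4}$.
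\item If $H(x,z)\le h/8$, then $\Pr(z\in\cC')=e^{H(x,z)-\sigma(z)}\le e^{-h/8}$.
\item Otherwise $\ell(x,z)$ and $\ell(z,y)$ both exceed $h/8$, and \eqref{eq:spread} gives the bound $e^{-\sqrt{h/32}}$.
\end{itemize}
Each bound is at most $2e^{-\sqrt{h/32}}$, and $|\cC|\le h/\log2$. Hence $\Pr(O^*>0)\le3h\,e^{-\sqrt{h/32}}$.

\medskip\noindent\emph{Step 6: the track.}
Condition $\cC$ on stopping at a state with $\sigma\ge h/2$. This event has probability at least $1/2$, and on it the intervals $I_z$ cover $[h/4,h/2)$. Let $\xi_i(t)$ be the $z\in\cC$ with $h(1+t)/4\in I_z$. Then $\ell\,|\{\xi_i=\xi_i'\}|=4\ell O^*/h\le5O^*$.

Let $\lambda\le\delta/10$. Removing the conditioning from both copies costs a factor of at most $4$. By convexity, the Cauchy--Schwarz inequality, \eqref{eq:expmom} and Step 5, the left side of \eqref{eq:layer} exceeds one by at most
\[
4\,\E(e^{5\lambda O^*}-1)\le\frac{40\lambda}{\delta}\,\E\big[e^{\delta O/2}\one\{O^*>0\}\big]\le\frac{80\lambda}{\delta}\sqrt{3h}\,e^{-\sqrt{h/128}} .
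\]
Since $\sqrt{128}<12$, this is at most $C_1\lambda e^{-\sqrt\ell/12}$ for a universal $C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
We may assume $m\eta\le1$, since $\hel^2\le2$. Put $\bar P_i:=(P_i^++P_i^-)/2$ and write $dP_i^\pm=(1\pm u_i)\,d\bar P_i$. Then $\int u_i\,d\bar P_i=0$ and $\int u_i^2\,d\bar P_i\le\hel^2(P_i^+,P_i^-)\le\eta$.

Let $f_1,f_0$ be the densities of $\mu_1,\mu_0$ with respect to $\bar P:=\bigotimes_i\bar P_i$. Each is an average of $\prod_i(1+\sigma_iu_i)$. In $f_1-f_0$ the terms of degree zero and one cancel. The products $\prod_{i\in S}u_i$ are orthogonal in $L^2(\bar P)$, so
\[
\|f_1-f_0\|_2^2\le4\sum_{r\ge2}\binom mr\eta^r\le4(m\eta)^2 .
\]
The event $\mathcal A:=\{\max_i|u_i|>1/(2m)\}$ has $\bar P(\mathcal A)\le4m^3\eta$. Outside $\mathcal A$ both densities are at least $1/2$, so $(\sqrt{f_1}-\sqrt{f_0})^2\le(f_1-f_0)^2/2$. On $\mathcal A$ use $(\sqrt{f_1}-\sqrt{f_0})^2\le|f_1-f_0|$ and the Cauchy--Schwarz inequality. Thus $\hel^2(\mu_1,\mu_0)\le2m^2\eta^2+4m^{5/2}\eta^{3/2}\le6m^{5/2}\eta^{3/2}$.
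\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Constants in this proof depend only on $\zeta$ and $q$. Choose an integer $s\ge1$ with $2^{1-s}\le\zeta$, and put $S_j:=2^{j+s}$ for $j\ge1$. Take the layers of Lemma~\ref{lem:layers} and multiply every $\ell_i$ by $S_1^2$. Then $\ell_i\ge S_1^2$, and there are constants $\lambda_2,C_2,c_2>0$ such that
\begin{equation}\label{eq:layer2}
\E\exp\big(4\lambda\ell_i|\{\xi_i=\xi_i'\}|\big)-1\le C_2\lambda e^{-c_2\sqrt{2\ell_i}},\qquad\lambda\le\lambda_2 .
\end{equation}

\medskip\noindent\emph{Step 1: scales.}
On an auxiliary \emph{index axis}, lay intervals of lengths $4\ell_1,4\ell_2,\dots$ end to end from zero. The $i$th contains a dyadic interval $E_i$ with $\ell_i<|E_i|\le2\ell_i$. Let $T$ be the least power of two with $T\ge4\sum_i\ell_i$, so that $T<8\sum_i\ell_i$.

Let $J\ge1$ be the largest integer with $\prod_{j\le J}S_j^2\le T$. Put $M_j:=S_j^2$ for $j<J$ and $M_J:=T/\prod_{j<J}M_j$. Every $M_j$ is a power of two in $[S_j^2,4S_j^4]$. Define
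\[
T_0=B_0:=1,\qquad T_j:=M_jT_{j-1},\qquad B_j:=(M_j+S_j)B_{j-1},\qquad B:=B_J .
\]
Then $T_J=T$. The ratio $B_j/T_j$ increases with $j$ and is at most $\exp(\sum_j1/S_j)\le2$. In particular $\max\{1,H\}\le T\le B\le2T$. Layer $i$ has \emph{level} $j$ if $T_{j-1}<|E_i|\le T_j$. Every layer has a level in $\{1,\dots,J\}$.

\medskip\noindent\emph{Step 2: the priors.}
A \emph{level-$j$ block} is a pair $(E,I)$. Here $E\subseteq[0,T)$ is a dyadic interval of length $T_j$, and $I\subseteq[0,B)$ is a time interval of length $B_j$ whose endpoints are multiples of $B_j$. The region of the block is $\bigcup_{i:E_i\subseteq E}R_i\times I$. Level-$0$ blocks have empty regions.

For $j\ge1$, a block splits into level-$(j-1)$ sub-blocks $(x,y)$. The index $x=0,\dots,M_j-1$ numbers the subintervals of $E$, and $y=0,\dots,M_j+S_j-1$ numbers the subintervals of $I$, which we call slots. The region of the block is the disjoint union of the regions of its sub-blocks and the strips $R_i\times I$ of the level-$j$ layers with $E_i\subseteq E$.

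We define recursively two random markings of a block, \emph{good} and \emph{bad}. At level $0$ both are empty. At level $j\ge1$, draw $r$ uniformly from $\{0,\dots,S_j-1\}$.
\begin{itemize}
\item In a good block, sub-block $(x,y)$ is good if $y-x\equiv r\pmod{S_j}$, and bad otherwise.
\item In a bad block, sub-block $(x,y)$ is good if $y\equiv r\pmod{S_j}$, and bad otherwise.
\end{itemize}
Given these labels, the sub-blocks are marked independently. In a bad block the strips are unmarked. In a good block, consider a level-$j$ layer $i$ for which $E_i$ consists of subintervals $x_0,\dots,x_1$. Stretch an independent copy of $\xi_i$ linearly over slots $x_0+r,\dots,x_1+r$, and mark its graph. These slots have total length $|E_i|B_{j-1}/T_{j-1}\in(\ell_i,4\ell_i]$.

Let $\Pi_1$ and $\Pi_0$ be the laws of the good and bad markings of the single level-$J$ block.

\medskip\noindent\emph{Step 3: proof of (a).}
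In a good block the sub-blocks $(x,x+r)$, $0\le x<M_j$, are good. As $x$ increases they move forward in time and down through the layers. The track marked in a level-$j$ layer occupies exactly the slots of the diagonal sub-blocks with $x_0\le x\le x_1$, and those sub-blocks contain no layer because the $E_i$ are disjoint. By induction and concatenation, a good block $(E,I)$ admits a track that spends time at least $\sum_{E_i\subseteq E}\ell_i$ in the marking. At level $J$ this exceeds $T/8\ge B/16$.

\medskip\noindent\emph{Step 4: proof of (b).}
Suppose the top block is bad. Each marked point was marked by a good block. Follow the ancestors of that block upward to the first bad one. For some $j$, the point therefore lies in the region of a good sub-block of a bad level-$j$ block.

Fix a track and a level $j$. Along the track, the index interval and the time interval of the level-$j$ regions that it meets both move only forward. It therefore meets at most $T/T_j+B/B_j$ such regions. In a bad level-$j$ block, the slots that contain good sub-blocks have total length $B_j/S_j$. The time that the track spends in the marking is thus at most
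\[
\sum_{j=1}^J\Big(\frac T{T_j}+\frac B{B_j}\Big)\frac{B_j}{S_j}\le\sum_{j\ge1}\frac{2B}{S_j}=2^{1-s}B\le\zeta B .
\]

\medskip\noindent\emph{Step 5: proof of (c).}
For a block, compare the laws of the Poisson process on its region under the good and bad markings. Let $\eta_j$ be the largest value of $\hel^2$ over level-$j$ blocks, so that $\eta_0=0$. Introduce an intermediate law, that of a good block with its strips left unmarked.

In both the intermediate and the bad law, each sub-block is good with probability $1/S_j$. There are at most $2M_j^2$ sub-blocks. By Lemma~\ref{lem:contract}, $\hel^2$ between these two laws is at most $34M_j^5\eta_{j-1}^{3/2}$.

Given $r$, the good and intermediate laws differ only on at most $M_j$ independent strips, each with $2\ell_i>T_{j-1}$. By \eqref{eq:cross}, the $\chi^2$ divergence on a strip is at most the left side of \eqref{eq:layer2}. Convexity, subadditivity and the triangle inequality now give
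\begin{equation}\label{eq:rec}
\eta_j\le68M_j^5\eta_{j-1}^{3/2}+2C_2\lambda M_je^{-c_2\sqrt{T_{j-1}}} .
\end{equation}

We have $M_j\le4S_j^4$, which grows exponentially in $j$, whereas $T_{j-1}\ge2^{j(j-1)}$. Hence there is a constant $C_3$, independent of $j$ and $\cZ$, with
\[
M_j^{5+q}T_{j-1}^{-q/2}\le C_3,\qquad M_j^{1+q}T_{j-1}^qe^{-c_2\sqrt{T_{j-1}}}\le C_3 .
\]
Choose $\epsilon_0\in(0,2^{-q}\zeta]$ with $68C_3\sqrt{\epsilon_0}\le1/2$, and then $\lambda_0\in(0,\lambda_2]$ with $2C_2C_3\lambda_0\le\epsilon_0/2$. If $\eta_{j-1}\le\epsilon_0T_{j-1}^{-q}$, then \eqref{eq:rec} gives
\[
T_j^q\eta_j\le68C_3\epsilon_0^{3/2}+2C_2C_3\lambda_0\le\epsilon_0 .
\]
By induction, $\eta_J\le\epsilon_0T^{-q}\le\zeta B^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Step 1: the inequalities.}
By Artstein (1983), a law $\nu$ on $[0,1]$ is the law of a variable that can be coupled to lie in $[Y_L,Y_U]$ if and only if $\nu(O)\ge\Pr([Y_L,Y_U]\subseteq O)$ for every open $O\subseteq\mathbb R$. An interval contained in $O$ lies in one component of $O$, and each component is an increasing union of intervals $(v,w]$. In cell $z$ the condition is therefore equivalent to $F(w,z)-F(v,z)\ge m_z(v,w)$ for all $v\le w$. For $F\in\Theta$, these inequalities are equivalent to \eqref{eq:path} for all paths. In the selection design $F=p_zF^1+(1-p_z)F^0$, so positive selection is equivalent to $F\ge F^1$, which is \eqref{eq:sel}. This proves the first claim of (1).

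\medskip\noindent\emph{Step 2: coherent functions.}
We have $G\ge0$, $G(u,u)=0$ and
\begin{equation}\label{eq:super}
G(u,u')+G(u',u'')\le G(u,u''),\qquad u\preceq u'\preceq u''.
\end{equation}
To see \eqref{eq:super}, extend the last segment of the first path up to the start of the second. If the two adjoining segments use the same cell, merge them. Neither operation loses mass.

Call $f$ \emph{coherent} if $f(u')-f(u)\ge G(u,u')$ whenever $u\preceq u'$. Coherent functions are non-decreasing along $\preceq$, and the minimum of two of them is coherent. By Step 1, $\Theta_I$ consists of the coherent $F\ge A$ that are right-continuous in $w$, equal $0$ for $w<0$ and equal $1$ for $w\ge1$.

Suppose each $f(\cdot,z)$ is bounded, non-decreasing, right-continuous and zero for $w<0$. Put
\[
f^*(u):=\sup_{u'\preceq u}\{f(u')+G(u',u)\}.
\]
By \eqref{eq:super}, $f^*$ is the least coherent function above $f$. It vanishes for $w<0$. Truncating all thresholds at $w$ shows that
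\[
f^*(w+\epsilon,z)-f^*(w,z)\le\max_{z'}\{f(w+\epsilon,z')-f(w,z')\}+\sum_{z'}\Pr(w<Y_U\le w+\epsilon\mid Z=z'),
\]
so $f^*$ is right-continuous.

\medskip\noindent\emph{Step 3: extreme elements.}
Any $F\in\Theta_I$ satisfies $A^*\le F\le1$. Conversely, suppose $A^*\le1$. Raising $A^*$ to $1$ on $w\ge1$ preserves coherence, because $G$ vanishes between two points with $w\ge1$. The result is $L$. This proves the second claim of (1) and shows that $L$ is the smallest element.

Now let $F\in\Theta_I$. Coherence and $F\le1$ give $U\ge F\ge A$. The inequality $U(u')-U(u)\ge G(u,u')$ follows from \eqref{eq:super} if $u$ has $w\ge0$, and from $U(u')\ge F(u')$ if $u$ has $w<0$. For $w\ge0$,
\[
U(w+\epsilon,z)-U(w,z)\le\sum_{z'}\Pr(w<Y_L\le w+\epsilon\mid Z=z'),
\]
so $U$ is right-continuous. Since $U=1$ for $w\ge1$, we have $U\in\Theta_I$. This proves (2).

\medskip\noindent\emph{Step 4: error bound.}
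Let $F\in\Theta$ and $v:=\max_{k\ge1}v_k(F)$. Then $G(u,u')\le F(u')-F(u)+v$ and $A\le F+v_0(F)/\up$. Consequently
\[
F\le(\max\{F,A\})^*\le F+v+v_0(F)/\up,\qquad U\ge F-v .
\]
By Steps 2 and 3, $\min\{(\max\{F,A\})^*,U\}$ belongs to $\Theta_I$. It lies within $v+v_0(F)/\up$ of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Work on the event of Lemma~\ref{lem:dev} with $\phi=1$. For every $F\in\Theta$ we have $|\widehat v_k(F)-v_k(F)|\le c_k$. The sampling error in \eqref{eq:sel} is bounded by a convex combination of the errors of two paths of length one, so $|\widehat v_0(F)-v_0(F)|\le c_1$. This gives (1) and (2). If $\kappa_k>0$, then $2^k\le e^H$, so $x_k\le7H+\log(1/\tau)$. Theorem~\ref{thm:id}(3) now gives (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho:=\min\{1,\sqrt{H/n}\}$. The upper bound follows from Theorem~\ref{thm:cov}, since $H\ge\log2$ and $\Theta$ has diameter one. We prove the lower bound in a form that the corollaries reuse.

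\medskip\noindent\emph{Step 1: from markings to wage data.}
Fix $0<\alpha_1<\alpha_2<1$; for this theorem take $1/4$ and $3/4$. Choose $p<1$ with $p\ge\max\{1/2,\up\}$ and $1-p<\alpha_2-\alpha_1$. Then $w_*:=1-(1-\alpha_2)/p$ lies in $(\alpha_1/p,1)$. Choose $\epsilon>0$ with $\alpha_1/p<w_*-2\epsilon$ and $w_*+2\epsilon<1$.

Given a marking $\cM$, define $g(w,z)$ as follows. For each $(z,t)\in\cM$, put
\[
g(w_*+\epsilon+\epsilon t/B,\ z):=1,\qquad g(w_*-2\epsilon+\epsilon t/B,\ z):=-1,
\]
and put $g:=0$ elsewhere. For $0<a\le1-p$, let $W$ be uniform and independent of $Z$, and let
\begin{equation}\label{eq:embed}
\Pr(D=1\mid W=w,Z=z)=p\{1+a\,g(w,z)\}.
\end{equation}
Since $\int_0^1g=0$, every cell has employment rate $p$. Since $\int_0^wg\le0$, we have $F^1(w,z)\le w=F_0(w,z)$ on $[0,1]$. The law therefore belongs to both models, and the right side of \eqref{eq:embed} lies in $[1/4,1]$.

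Let $\Gamma_z$ be defined like $\Gamma(\cM)$, using only tracks with values at most $z$. A path that starts at a threshold $w$ with $|w-w_*|\le\epsilon$ sees only the positive part of $g$. Hence
\begin{equation}\label{eq:Uformula}
U(w,z)=\alpha_2+p\,(w-w_*-a\epsilon\,\Gamma_z/B),\qquad|w-w_*|\le\epsilon .
\end{equation}

\medskip\noindent\emph{Step 2: the two mixtures are close.}
Apply Theorem~\ref{thm:hidden} with $\zeta=1/400$ and $q=1$. First give each cell an independent Poisson number of observations with mean $\nu:=8(n+H)$. The nonworkers, and the workers outside the two wage windows of length $\epsilon$, form an independent process whose law does not depend on $\cM$. The workers in the two windows form the experiment of Appendix~\ref{app:theory}, with $\mathcal Y=\{-1,1\}$, $\mu(\{\pm1\})=\nu p\epsilon/B$ and $\varphi(y)=ay$.

Take $a=a_0\rho$. Since $\nu\rho^2\le16H\le16B$, we have $\lambda=2\nu p\epsilon a^2/B\le32a_0^2$. Choose the constant $a_0\in(0,1-p]$ so that $32a_0^2\le\lambda_0$. The two Poisson mixtures are then within $1/20$ in total variation.

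The cell sizes have the same law under every marking. By the Chernoff bound, the probability that some cell has fewer than $n$ observations is at most $|\cZ|e^{-\nu/8}\le e^{-n}<1/2$. On the complementary event, retaining $n$ observations at random from each cell reproduces the original experiment. The two mixtures with $n$ observations per cell are therefore within $1/10$ in total variation.

\medskip\noindent\emph{Step 3: reduction to testing.}
The functional $\Lambda(S):=\min_z\sup_{F\in S}F(w_*,z)$ is $1$-Lipschitz for $d_H$. By Theorem~\ref{thm:id}(2) and \eqref{eq:Uformula}, $\Lambda(\Theta_I)=\alpha_2-pa\epsilon\,\Gamma(\cM)/B$. Its values under the two priors are separated by at least $pa\epsilon(1/16-1/400)>pa\epsilon/20$.

Suppose an estimator has Hausdorff error at most $pa\epsilon/40$ with probability at least $2/3$ under every law. Thresholding $\Lambda$ of this estimator gives a test between the two mixtures with both error probabilities at most $1/3$. Their total variation distance is then at least $1/3$, contradicting Step 2. Hence $R_n\ge pa_0\epsilon\rho/40$.
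\end{proof}

\subsection{Verification for the examples}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Divide $(1/k,1-1/k]$ into $k(k-2)$ bands of length $k^{-2}$. Take $k^2(k-2)$ totally ordered cells. Going from the highest cell to the lowest, assign the bands in increasing order, cycling through them $k$ times. Let $W$ be uniform and independent of $Z$. A person works with certainty if her wage lies in her cell's band or exceeds $1-1/k$, and with probability $p$ otherwise.

The workers' wage law in a cell is a mixture of the uniform law on $[0,1]$ and the uniform law on the union of the band and $(1-1/k,1]$. The distribution function of the second component is zero up to $1/k$, at most $1/(k+1)$ up to $1-1/k$, and linear from there to $1$. It is therefore at most $w$, and positive selection holds.

For $w\in[1/k,1-1/k]$, the lower bound in \eqref{eq:bgim} is at most $w$, and the upper bound is at least $1-p(1-w)-2/k$. Now take a cell outside the first and last cycles. A path through a cycle below it collects all the mass of $(w,1]$, so $U(w,z)=w$. A path through a cycle above it collects all the mass of $(1/k,w]$, so $L(w,z)\ge w-1/k$. The remaining cells have total share $2/k$.
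\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
By \eqref{eq:Hgrid}, $H\asymp K$, and the claimed rate equals $\min\{1,\sqrt{K/n}\}$.

\medskip\noindent\emph{Upper bound.}
The map $F\mapsto\bar F$ is $1$-Lipschitz. For $F\in\Theta_I$ we have $\bar F(w)-\bar F(v)\ge(w-v)/4$ for $0\le v\le w\le1$. The quantiles of any law on $[0,1]$ whose distribution function is within $r$ of $\bar F$ are therefore within $4r$ of those of $\bar F$. Theorem~\ref{thm:cov} gives both upper bounds.

\medskip\noindent\emph{Lower bound for the distribution.}
Put $K':=\lceil K/2\rceil$. Apply Theorem~\ref{thm:hidden} to a chain of $K'$ elements, with the given $q$ and $\zeta=3^{-d-q}/400$. Then $B\ge K'\log2\ge K/3$. Independently for each $x\in\mathcal X$, mark the chain $\{(x,i,\dots,i):i\le K'\}$, using $\Pi_1$ for all $x$ or $\Pi_0$ for all $x$. Use \eqref{eq:embed} with $a=a_0\min\{1,\sqrt{K/n}\}$.

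With $\nu=8(n+H)$ and a small constant $a_0$ we have $\lambda\le\lambda_0$. The squared Hellinger distance between the Poisson mixtures is at most $K^q\zeta B^{-q}\le1/400$. As in Step 2 of the proof of Theorem~\ref{thm:main}, the original mixtures are within $1/10$ in total variation.

Let $\bar\Gamma$ be the average of $\Gamma_z$ over cells. A share of at least $2^{-d}$ of the cells lie at or above every element of their marked chain. Hence
\begin{equation}\label{eq:avg}
\bar\Gamma\ge3^{-d}B/16\ \text{ under the first prior},\qquad\bar\Gamma\le3^{-d}B/400\ \text{ under the second}.
\end{equation}
By \eqref{eq:Uformula}, $\max_{F\in\Theta_I}\bar F(w_*)=\alpha_2-pa\epsilon\bar\Gamma/B$. The testing argument gives a lower bound of order $a$.

\medskip\noindent\emph{Lower bound for the interquantile range.}
By \eqref{eq:Uformula}, $\bar U^{-1}(\alpha_2)=w_*+a\epsilon\bar\Gamma/B$. On $[0,w_*-2\epsilon)$ we have $L(w,z)=w$ in Model S and $L(w,z)=pw$ in Model M. Thus $\bar L^{-1}(\alpha_1)$ lies in that interval and does not depend on the marking.

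Every $F\in\Theta_I$ has $\mathrm{IQR}(F)\ge\bar U^{-1}(\alpha_2)-\bar L^{-1}(\alpha_1)$. The function equal to $L$ for $w<w_*-2\epsilon$ and to $U$ for $w\ge w_*-2\epsilon$ is coherent, because $U\ge L$. It belongs to $\Theta_I$ and attains equality. The lower endpoint of $\mathrm{IQR}(\Theta_I)$ is therefore a constant plus $a\epsilon\bar\Gamma/B$. By \eqref{eq:avg}, the testing argument applies again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Put $K:=\max\{2,\lceil N^{1/(2\beta+d+1)}\rceil\}$. Divide $[0,1]^d$ into cubes of side $1/K$, and let $e(z)\in[0,1]^d$ be the rescaled position of $z$ in its cube. The cubes form a partial order of the kind in Section~\ref{sec:grid}, with $d_1$ ordered coordinates and $H\asymp K$. Below, $C$ denotes constants depending only on $(d,\beta,\up,\tau)$.

\medskip\noindent\emph{Upper bound.}
We may assume that $N$ is large. With probability at least $1-\tau/2$, every cube then contains at least $N/(2K^d)$ observations. Condition on the cube labels. The wage distributions of the cubes satisfy \eqref{eq:mono}, because comparable cubes are translates of each other and $Z$ is uniform.

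Let $\phi_1,\dots,\phi_r$ be an orthonormal basis in $L^2([0,1]^d)$ of the polynomials of degree less than $\beta$. For $z$ in cube $Q$ and $0\le v\le w\le1$, estimate $m_z(v,w)$ by
\[
\widehat m_z(v,w):=\sum_{j\le r}\phi_j(e(z))\,\widehat m_Q^{\phi_j(e(Z))}(v,w).
\]
Its mean is $\int_v^wf_K(t,z)\,dt$, where $f_K(t,\cdot)$ is the cubewise polynomial projection of $f(t,\cdot)$. Taylor's theorem gives $|f_K-f|\le CK^{-\beta}$. The bias of the estimated mass of any path is therefore at most $CK^{-\beta}$.

A path visits a chain of cubes, each in a single stretch. Within a stretch every coordinate of $e(z_i)$ is monotone in $i$, so the sequence $\phi_j(e(z_i))$ has size and total variation at most $C$. By summation by parts, the stochastic error of the stretch is at most $C\sum_j\sup|\widehat m_Q^{\phi_j}-m_Q^{\phi_j}|$, the supremum being over subintervals of the stretch. Apply Lemma~\ref{lem:dev} to each rescaled $\phi_j$ at level $\tau/(2r)$. With total probability at least $1-\tau$,
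\[
\sup_\gamma|\widehat m(\gamma)-m(\gamma)|\le C\Big(K^{-\beta}+\sqrt{K^{d+1}/N}\Big)\le CN^{-\beta/(2\beta+d+1)},
\]
where the supremum is over paths with thresholds in $[0,1]$. These paths suffice in \eqref{eq:LU} for $0\le w<1$.

Estimate $A(w,z)$ by $\widehat m_z(0,w)/\max\{\widehat m_z(0,1),\up\}$, which has an error of the same order. Substituting into \eqref{eq:LU} and integrating over $z$ gives the upper bound.

\medskip\noindent\emph{Lower bound.}
Use the priors from the proof of Corollary~\ref{cor:grid} on the cubes, with $q=d$ and $\zeta=3^{-2d}/400$. Let $b:[0,1]^d\to[0,1]$ be infinitely differentiable, vanish near the boundary and equal one on $[1/4,3/4]^d$. In \eqref{eq:embed}, replace $g(w,z)$ by $b(e(z))\,g(w,Q)$ for $z\in Q$, and take $a=a_0K^{-\beta}$. For a small constant $a_0$, the resulting law satisfies Assumption~\ref{ass:cont}.

Take a Poisson total sample size with mean $8N$, which is at least $N$ with probability above $1/2$. For each value of the unordered cube coordinates, the informative observations form the experiment of Appendix~\ref{app:theory} with $\mathcal Y=\{-1,1\}\times[0,1]^d$ and $\varphi(y,e)=ay\,b(e)$. Here
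\[
\lambda\le16NK^{-d}a^2/B\le48a_0^2\,NK^{-2\beta-d-1}\le48a_0^2 .
\]
For small $a_0$, the two mixtures with $N$ observations are again within $1/10$ in total variation.

Formula \eqref{eq:Uformula} holds with the time in the marking weighted by $b$. Under the second prior, $b\le1$ gives $\Gamma_z\le\zeta B$ for every $z$. Under the first, consider any $z$ whose ordered coordinates are at least $K'/K$ and whose unordered coordinates lie in the middle halves of their intervals. Such $z$ have probability at least $3^{-d}$. A track below $z$ can visit every cube of the marked chain at a point where $b=1$, so $\Gamma_z\ge B/16$. Thus \eqref{eq:avg} holds for $\bar\Gamma:=\E\Gamma_Z$. The values of $\bar U(w_*)$ under the two priors are separated by a constant multiple of $K^{-\beta}$, and the testing argument completes the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
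\setlength{\parskip}{3pt}

Alberts, T. and E. Cator (2019). On the geometry of the last passage percolation problem. arXiv:1907.00407.

Alweiss, R., S. Lovett, K. Wu and J. Zhang (2021). Improved bounds for the sunflower lemma. \emph{Annals of Mathematics} 194, 795--815.

Arias-Castro, E., E. J. Cand\`es, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics} 36, 1726--1757.

Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46, 313--324.

Benjamini, I., R. Pemantle and Y. Peres (1998). Unpredictable paths and percolation. \emph{Annals of Probability} 26, 1198--1211.

Blundell, R., A. Gosling, H. Ichimura and C. Meghir (2007). Changes in the distribution of male and female wages accounting for employment composition using bounds. \emph{Econometrica} 75, 323--363.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

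Chatterjee, S. and O. Zeitouni (2018). Thresholds for detecting an anomalous path from noisy environments. \emph{Annals of Applied Probability} 28, 2635--2663.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Review of Economic Studies} 86, 1867--1900.

Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75, 1243--1284.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

Crowder, M. (1991). On the identifiability crisis in competing risks analysis. \emph{Scandinavian Journal of Statistics} 18, 223--233.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. \emph{Journal of Econometrics} 225, 231--253.

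Korobka, Y. and V. Semenova (2026). Debiased inference for bounding wage inequality with many controls. arXiv:2609.37412.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Manski, C. F. (1994). The selection problem. In C. Sims (Ed.), \emph{Advances in Econometrics: Sixth World Congress}, Volume 1. Cambridge University Press.

Manski, C. F. and J. V. Pepper (2000). Monotone instrumental variables: with an application to the returns to schooling. \emph{Econometrica} 68, 997--1010.

Mourifi\'e, I., M. Henry and R. M\'eango (2020). Sharp bounds and testability of a Roy model of STEM major choices. \emph{Journal of Political Economy} 128, 3220--3283.

Stoye, J. (2010). Partial identification of spread parameters. \emph{Quantitative Economics} 1, 323--357.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

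\endgroup

\end{document}
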